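# How Many Neighbors Must a Transmitter Observe? Sharp Limits on Information Freshness in Static Poisson Networks with FCFS Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally adaptive protocols let each transmitter react to the nodes in a stopping set around it, but little is known about what such observations can achieve at best. We study this question in the static Poisson bipolar network of Yang, Arafa, Quek and Poor, with Rayleigh fading, fixed power, Bernoulli updates and interacting first-come-first-served queues. If each link sets its update rate once, from $k$ observed neighbors, we prove that the best possible spatial tail of the peak age of information (AoI) has order $a^{-k}$. Hence the network peak AoI is infinite with at most one neighbor, even under centralized scheduling. With two neighbors, ALOHA is within a density-independent factor of every scheduler that does not see the current fading. We also show that: *i*) in the dense limit, the relative gap between $k\ge3$ neighbors and full information in the dominant-system objective is $e^{-\Theta(k)}$; *ii*) counting transmitters in any fixed disk gives the tail $e^{-\Theta(a\log a)}$; and *iii*) for a common update rate and a fixed ALOHA rule, one functional inequality, the same for every $k\ge1$, decides which regular growth rates of the logarithmic age quantiles are achievable. No mean-field approximation is used.

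## I. Introduction

Monitoring and control applications need recent information at their receivers. The age of information [2] and its peak value [3] measure this requirement. In a large wireless network, the age of a link depends on the positions and queue states of its interferers, while its transmitter can learn about only a few of them.

Baccelli, Błaszczyszyn and Singh [4] modeled such knowledge by stopping sets and found the proportionally fair ALOHA rule for each of them. Yang, Arafa, Quek and Poor [1] brought this framework to the peak AoI of first-come-first-served (FCFS) queues. Their simulations suggest that one or two neighbors already give a large gain, and that the shape of the observation window matters little. Related work treats other queueing disciplines and joint parameter optimization in Poisson networks [5]–[7], as well as finite networks [8], [9].

Two further works are close to ours. Zhong et al. [10] showed that, with a common arrival rate and access probability, a positive fraction of the queues is unstable. Kalamkar and Haenggi [11] used the nearest interferer to choose a link's coding rate for a reliability target. To our knowledge, no earlier work bounds the peak AoI from below over all policies that observe a given number of neighbors. This paper goes beyond [1] in two respects:

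1. *Design:* We optimize over all rules based on the observation, and allow it to determine the update rate as well as the access probability.
2. *Analysis:* We prove matching lower and upper bounds for the actual interacting queues.

### A. Approach and Summary of Results

A view containing $k$ neighbors is at most $N^k$ times more likely in a region of $N$-fold density than in the ordinary network. A rule that is cautious in crowded regions must therefore also slow down a polynomial fraction of all links. In the other direction, a packing argument bounds the interference in every configuration. The main results are as follows.

- With rates chosen from $k$ neighbors, the optimal tail of the peak AoI has order $a^{-k}$ (Theorems 1 and 2). Two neighbors are necessary and sufficient for a finite network peak AoI. With the common rate of [1], no access rule makes it finite.
- For the dominant-system objective of [1], with adjustable rates, the dense-network loss from observing $k\ge3$ neighbors is $e^{-\Theta(k)}$ (Theorem 3).
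- Any fixed disk attains the tail $e^{-\Theta(a\log a)}$, which is optimal without knowledge of the current fading. If only receivers are observed, the disk radius must exceed the link distance, and no number of nearest receivers makes every age finite (Theorem 4).
- With a common rate and a fixed access rule, disks and bounded neighbor counts are separated almost exponentially along a sequence of reliability targets. We give an exact criterion for what bounded counts achieve (Theorem 5).

The change of measure on a stopping set follows Zuyev [12], and the packing policy uses the nearest-neighbor density estimate of [13]. Comparison with a dominant system is classical [14].

Section II gives the model. Section III proves the tail law, Section IV compares information structures, and Section V concludes. Longer proofs are in the Appendix.

## II. System Model

### A. Network Structure

Transmitters $X_i$ form a Poisson process of density $\lambda$ in $\mathbb R^2$. Receiver $y_i$ is at distance $r$ from $X_i$, in an independent uniform direction. The links $(X_i,y_i)$ form a Poisson process $\Phi$ with intensity measure $\Lambda$, and they do not move. Under the Palm law $\mathbb P^0$, a typical link $0$ is added with its transmitter at the origin.

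The path-loss exponent is $\alpha>2$, the power is $P_{\rm tx}$, the noise power is $\sigma^2>0$, and the SINR threshold is $T>0$. Rayleigh fading is independent across slots and node pairs. Put

$$q=e^{-Tr^\alpha\sigma^2/P_{\rm tx}},\qquad g(d)=\frac1{1+d^\alpha/(Tr^\alpha)},\qquad g_{ji}=g(\|X_j-y_i\|).$$

If the links in a set $\mathcal J$ transmit, they succeed independently, link $i$ with probability $q\prod_{j\in\mathcal J\setminus\{i\}}(1-g_{ji})$.

Link $i$ has Bernoulli arrivals of rate $\xi_i$ and an initially empty, infinite FCFS buffer. Packets are retransmitted until delivered. The rates are translation-invariant functions of the geometry and are constant in time. In [1] they are all equal.

### B. Age of Information

The $n$-th age peak is the time between arrivals $n-1$ and $n$, plus the sojourn time of packet $n$, which is at least one slot. The peak AoI $A_i$ is the upper limit of the averages of these peaks. We set $A_i=\infty$ if only finitely many packets are delivered. The *network peak AoI* is $\mathbb E^0[A_0]$.

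### C. Stopping Sets and Policies

Given a link and the configuration $\psi$ of the other links, a *stopping set* $S(\psi)\subset\mathbb R^2$ is a measurable, translation-covariant observation window with the following property. If $\psi'$ has the same transmitters and receivers in $S(\psi)$ as $\psi$, then $S(\psi')=S(\psi)$.

The *neighbors* are the other links with an endpoint in $S$, and $n$ denotes their number. A decision is *$S$-local* if it is a translation-invariant measurable function of the link and its neighbors. As in [1], windows are described relative to the transmitter. Thus $B(0,R)$ is a fixed disk, and $B(0,R_k)$ reaches the $k$-th nearest other receiver.

A *scheduler* is any causal, translation-invariant rule for selecting the transmitting links. It may use the whole geometry, all queue lengths and all past events. It is *channel-aware* if it also sees the current fading, and *channel-blind* otherwise.

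Under *ALOHA*, a nonempty queue $i$ transmits when an independent coin of bias $\gamma_i$ allows it. The bias is a translation-invariant function of the geometry. In the dominant system, where empty queues send dummy packets, the service rate and peak AoI are [1]

$$s_i=q\gamma_i\prod_{j\ne i}(1-\gamma_jg_{ji}),\qquad h_i=\frac1{\xi_i}+\frac{1-\xi_i}{s_i-\xi_i},\tag{1}$$

with $h_i=\infty$ unless $0<\xi_i<s_i$.

| Notation | Definition |
|---|---|
| $\mathcal D$; $M$ | Possible links with transmitter in $B(0,r)$; number of links of $\Phi$ in $\mathcal D$ |
| $v$ | $\Lambda(\mathcal D)=\pi\lambda r^2$ |
| $g_*$; $\beta$ | $g(3r)$; $q/g_*$ |
| $G(\rho)$; $G$ | $\int_{\mathbb R^2}g((\lVert z\rVert-\rho)^+)\,dz$; $G(0)$ |
| $c,C$ | Positive constants that may change between lines |

## III. Limits and Design of Local Policies

### A. Preliminaries

We first collect the queueing facts that we need.

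**Lemma 1.** *Given the geometry, the following hold almost surely.*

*(a) $A_i\ge1/\xi_i$. Under ALOHA, $A_i\le h_i$. In particular, $A_i\le2/\xi_i$ if $s_i\ge2\xi_i$.*

*(b) Suppose all links in $\mathcal D$ have finite peak AoI. Then $\sum_{i\in\mathcal D}\xi_i\le\beta$ under a channel-blind scheduler, and $\sum_{i\in\mathcal D}\xi_i\le C\log(M+2)$ under a channel-aware one.*

*(c) Under ALOHA with a common rate $\xi$, let $\mathcal C$ be a finite set of links such that $\gamma_i\prod_{j\in\mathcal C\setminus\{i\}}(1-\gamma_jg_{ji})<\xi$ for all $i\in\mathcal C$. Then $A_i=\infty$ for all $i\in\mathcal C$.*

*Proof:* See Appendix A. ∎

For real $N\ge1$, let $\mathbb P_N$ be the Poisson law with intensity $\Lambda_N=\Lambda+(N-1)\Lambda|_{\mathcal D}$. Then

$$d\mathbb P_N/d\mathbb P_1=N^Me^{-(N-1)v}.\tag{2}$$

Under $\mathbb Q_N$, a tagged link is drawn from $\Lambda|_{\mathcal D}/v$ and the other links are drawn independently from $\mathbb P_N$. Up to translation, $\mathbb Q_1=\mathbb P^0$. For a nonnegative function $f$ of a link and the other links, the Mecke formula [15, Ch. 4] gives

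$$\mathbb E_N\sum_{i\in\mathcal D}f_i=Nv\,\mathbb E_{\mathbb Q_N}f.\tag{3}$$

**Lemma 2.** *For every $S$-local event $E$ and every integer $k\ge0$,*
$$\mathbb Q_N(E,\ n\le k)\le N^k\,\mathbb P^0(E).$$

*Proof:* Fix the tagged link, and let $\hat S(\psi)$ be the set of possible links with an endpoint in $S(\psi)$. By the stopping property, a finite $\chi\subset\psi$ equals $\psi\cap\hat S(\psi)$ if and only if $\chi\subset\hat S(\chi)$ and $(\psi\setminus\chi)\cap\hat S(\chi)=\emptyset$. The multivariate Mecke formula therefore yields

$$\mathbb P_N(E,\ n=j)=\frac1{j!}\int\mathbf 1\{\chi\in E,\ \chi\subset\hat S(\chi)\}\,e^{-\Lambda_N(\hat S(\chi))}\,\Lambda_N^j(d\chi).$$

Since $\Lambda\le\Lambda_N\le N\Lambda$, this is at most $N^j\mathbb P_1(E,\ n=j)$. Sum over $j\le k$ and average over the tagged link. ∎

We say that $S$ has **order $k$** if there are $\delta>0$ and $N_0\ge1$ such that

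$$\mathbb Q_N(n\le k)\ge\delta\quad\text{for all }N\ge N_0.\tag{4}$$

Order $k$ implies order $k+1$. There are two main examples.

*a) Any stopping set with at most $k$ neighbors almost surely.* By (2), it satisfies (4) with $\delta=N_0=1$, whatever its shape.

*b) The disk $B(0,R_k)$, $k\ge1$, with all transmitters in it visible.* With probability $1/4$, the tagged transmitter $x$ lies in $B(0,r/2)$. For large $N$, the numbers of other transmitters and receivers in $B(x,N^{-1/2})$ are then independent Poisson variables. The first has mean $\pi\lambda$. The second has mean in $[\pi\lambda/3,\pi\lambda]$, because at least a third of any circle of radius $r$ centered in $B(0,r)$ lies in $B(0,r)$. With probability bounded away from zero the counts are $0$ and $k$, and then $n=k$.

The last preliminary is deterministic.

**Lemma 3.** *(a) Let $B_j$ be open disks centered at the $X_j$, with radii at most $\rho$. If $w_j\ge0$ and $\sum_jw_j\mathbf 1_{B_j}/|B_j|\le\kappa$ everywhere, then $\sum_jw_jg(\|X_j-y\|)\le\kappa G(\rho)$ for every $y$.*

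*(b) Let the radii $d_j$ be bounded, and suppose that fewer than $k$ other transmitters are at distance less than $d_j$ from $X_j$. Then the open disks of radii $d_j/2$ centered at the $X_j$ cover each point at most $k$ times.*

*Proof:* For $z\in B_j$ we have $g(\|X_j-y\|)\le g((\|z-y\|-\rho)^+)$. Averaging over $B_j$ and summing gives (a). For (b), take a largest disk containing a given point, say disk $j$. The centers of all the other disks containing that point are at distance less than $d_j$ from $X_j$. ∎

### B. A Lower Bound for All Schedulers

In the next theorem, only the rates need to be local.

**Theorem 1.** *Let $S$ satisfy (4), and let the rates be $S$-local. Under any channel-blind scheduler, either $\mathbb P^0(A_0=\infty)>0$, or*

$$\mathbb P^0(A_0>a)\ge\frac\delta2\Big(\frac{\delta v}{2\beta a}\Big)^k\quad\text{for all }a\ge\frac{\delta vN_0}{2\beta}.\tag{5}$$

*Under any channel-aware scheduler, $\mathbb P^0(A_0>a)\ge c\,(a\log a)^{-k}$ for large $a$. In both cases, the network peak AoI is infinite if $k\le1$.*

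*Proof:* Assume $\mathbb P^0(A_0=\infty)=0$, since otherwise there is nothing to prove. In the channel-blind case, Lemma 1(b) gives $\sum_{i\in\mathcal D}\xi_i\le\beta$, $\mathbb P_1$-almost surely. This event concerns only the geometry, so by (2) it also holds $\mathbb P_N$-almost surely. From (3) and Markov's inequality,

$$\mathbb Q_N(\xi\ge1/a)\le\frac{a\beta}{Nv}.$$

Choose $N=2a\beta/(\delta v)$. Then (4), Lemma 2 and Lemma 1(a) give

$$\frac\delta2\le\mathbb Q_N(\xi<1/a,\ n\le k)\le N^k\,\mathbb P^0(\xi_0<1/a)\le N^k\,\mathbb P^0(A_0>a).$$

In the channel-aware case, Jensen's inequality replaces $\beta$ by $C\log(Nv+2)$. The same argument works with $N$ a large multiple of $a\log a$. For $k\le1$, neither lower bound is integrable at infinity. ∎

**Remark 1.** A common rate is local to $S=\emptyset$, which has order $0$. In the setting of [1], a positive fraction of links therefore has infinite peak AoI under every scheduler. This extends the observation of [10]. The evaluation in [1, Theorem 4] integrates over stable links only.

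### C. A Matching Policy

Fix $k\ge1$ and put $r_0=r/3$. Let $d_i$ be the smaller of $r_0$ and the distance from $X_i$ to the $k$-th nearest node of the other links, whether transmitter or receiver. Define

$$W_i=\frac{r_0^2}{d_i^2},\qquad K=\frac{4G(r_0)}{\pi r_0^2},\qquad\gamma_i=\frac1{2kKW_i},\qquad\xi_i=\frac{q\gamma_i}4.\tag{6}$$

The constant $K\ge4$ depends only on $\alpha$ and $T$. The disk $B(X_i,d_i)$ is a stopping set with at most $k$ neighbors almost surely, and it lies inside the window of example b). The policy does not use $\lambda$.

**Theorem 2.** *Under ALOHA with (6), almost surely every link satisfies $A_i\le16kKW_i/q$. Moreover,*

$$\mathbb P^0(A_0>a)\le\frac1{k!}\Big(\frac{32kKv}{9qa}\Big)^k\quad\text{for }a\ge16kK/q.$$

*Proof:* Apply Lemma 3 with radii $d_j/2$ and weights $1/W_j$. Each weight divided by the area of its disk equals $4/(\pi r_0^2)$, so

$$\sum_jg_{ji}/W_j\le kK\quad\text{for every }i.\tag{7}$$

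Thus $\sum_{j\ne i}\gamma_jg_{ji}\le1/2$, and $s_i\ge q\gamma_i/2=2\xi_i$. Lemma 1(a) gives the first claim.

No link has both endpoints in a disk of radius $r_0$. The other nodes in $B(X_0,r_0)$ therefore form a Poisson process of density $2\lambda$. Hence $W_0$ has the law of $\max\{1,2v/(9\Gamma_k)\}$, where $\Gamma_k$ is a sum of $k$ independent unit exponentials. Now use $\mathbb P(\Gamma_k<x)\le x^k/k!$. ∎

**Corollary 1.** *Let $k\ge1$ and $m>0$. Rates local to a stopping set of order $k$, with a channel-blind scheduler, can achieve $\mathbb E^0[A_0^m]<\infty$ if and only if $m<k$.*

*For $k=2$, the network peak AoI of (6) is within a factor depending only on $\alpha$ and $T$ of the optimum over all rates and all channel-blind schedulers.*

*Proof:* The first claim follows from Theorems 1 and 2. For $k=2$ we have $\mathbb E[1/\Gamma_2]=1$, so (6) gives $\mathbb E^0[A_0]\le32K(1+2v/9)/q$.

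Any channel-blind policy with finite ages has $\xi_0\le q$, by (10) in Appendix A. It also has $v\,\mathbb E^0[\xi_0]\le\beta$, by Lemma 1(b) and (3). Hence its network peak AoI is at least $1/\mathbb E^0[\xi_0]\ge\max\{1,g_*v\}/q$. ∎

## IV. Performance Analysis

### A. The Gap to Full Information

The factor in Corollary 1 is large. To compare constants, we use the design objective $\mathbb E^0[h_0]$ of [1], which bounds the true network peak AoI from above. Let $J_k$ be its infimum over rates and access probabilities local to stopping sets with at most $k$ neighbors. Let $J_\infty$ be the infimum with full information. Theorem 1 shows that $J_0=J_1=\infty$.

**Theorem 3.** *Let $\lambda\to\infty$ with the other parameters fixed, and put $\theta=\pi r^2g_*/(16eG)\in(0,1)$. Then $J_\infty\sim4e\lambda G/q$. There are absolute constants $c,C>0$ such that, for every $k\ge3$,*

$$0.15\,\theta^k\le\liminf_{\lambda\to\infty}\frac{J_k}{J_\infty}-1\le\limsup_{\lambda\to\infty}\frac{J_k}{J_\infty}-1\le Ce^{-ck}.$$

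*Proof:* See Appendix B. ∎

The policy behind the upper bound gives all links the same parameters, except those that detect crowding. These links fall back on a packing rule like (6), so every link keeps a finite age.

### B. The Shape of the Window

The number of nodes in a fixed disk grows with the local density, and this changes the tail completely.

**Theorem 4.** *Consider channel-blind schedulers.*

*(a) For any rates, even with full information,*
$$\mathbb P^0(A_0>a)\ge v^{-1}\,\mathbb P(\mathrm{Poisson}(v)>\beta a)=e^{-(\beta+o(1))a\log a}.$$

*(b) For every $R>0$, some ALOHA policy with rates and access probabilities local to $B(0,R)$ has $\mathbb P^0(A_0>a)\le e^{-ca\log a}$ for large $a$. If $R>r$, one can use the access rule of [1, Theorem 1], which observes only receivers, with $\xi_i$ a suitable constant multiple of $\gamma_i$.*

*(c) Suppose each rate depends only on the link itself and the positions of the other receivers in $S$. If $S=B(0,R)$ with $R\le r$, or $S=B(0,R_k)$ with any $k\ge1$, then $\mathbb P^0(A_0=\infty)>0$.*

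*Proof:* See Appendix C. ∎

**Remark 2.** A small disk has an arbitrarily small mean number of neighbors, yet it makes all moments of the peak AoI finite. Under channel-blind scheduling, no window $B(0,R_k)$ can do so. The similarity between the two kinds of window in the simulations of [1] does not extend to the tail.

### C. A Common Arrival Rate

We now return to a common rate and allow a small fraction of links to fail. Fix an ALOHA access rule that, like the one in [1], depends on neither the rate nor the reliability target. Its best age quantile is

$$\mathcal A(u)=\inf\{a:\ \mathbb P^0(A_0>a)\le e^{-u}\text{ for some common rate }\xi\in(0,1)\}.$$

**Theorem 5.** *(a) Every access rule has $\mathcal A(u)=\Omega(u/\log u)$ as $u\to\infty$. For every $R>0$, some rule local to $B(0,R)$ attains this order.*

*(b) Let $k\ge1$. Let $\varphi:[1,\infty)\to[2,\infty)$ be nondecreasing, with $\varphi(u)/u$ nonincreasing. Some rule local to a stopping set of order $k$ achieves $\log\mathcal A(u)=O(u/\varphi(u))$ if and only if*

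$$\varphi(\log u)\,\log\varphi(u)=O(\log u).\tag{8}$$

*When (8) holds, the rule $\gamma_i=1/\varphi(W_i)$ achieves this, with $W_i$ computed as in (6) from one neighbor.*

*Proof:* See Appendix D. ∎

The necessity of (8) comes from a trade-off between two reliability levels. Every rule local to a stopping set satisfying (4) obeys, for all large $N$,

$$\mathcal A\Big(k\log N+\log\frac2\delta\Big)\cdot\log\mathcal A\big((3v+1)N\log N\big)\ge cN.\tag{9}$$

A rule that is cautious in crowds does badly at the first level, and one that is not does badly at the second.

For $0<\varepsilon<1$, the function $\varphi(u)=\exp((1+\log u)^{1-\varepsilon})$ satisfies (8), while $\varphi(u)=2u^\varepsilon$ does not. So every rule with a bounded number of neighbors has $\mathcal A(u)\ge\exp(u^{1-\varepsilon})$ for arbitrarily large $u$, against $\Theta(u/\log u)$ for a disk.

**Remark 3.** The restriction to a fixed rule matters: part (b) says nothing about a rule retuned for each $u$. The same criterion holds for the quantiles of the saturated local delay $1/s_0$, which involve no traffic parameter. Indeed, Appendix D bounds these quantiles from above, and by Lemma 1(a) they are at least $\mathcal A(u)/4$.

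## V. Conclusion

For Bernoulli updates whose rates are set from local geometry, the number of observed neighbors equals the best tail index of the peak AoI under channel-blind scheduling. Two neighbors make the network peak AoI finite and optimal up to a constant factor, whereas one cannot make it finite. A fixed disk gives a much lighter tail. With rate control and $R>r$, the access rule of [1] already attains the optimal order of the tail exponent.

These results assume fixed power, lossless FCFS buffers, and rates that do not react to queue feedback. The exact exponential constants in Theorems 3 and 4 remain open, as does a version of Theorem 3 for the true age in place of the dominant-system objective.

## Appendix

### A. Proof of Lemma 1

Let $U_i(t)$ count the deliveries of link $i$ up to slot $t$. We first show that

$$\liminf_{t\to\infty}U_i(t)/t<\xi_i\quad\Longrightarrow\quad A_i=\infty.\tag{10}$$

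Suppose $U_i(t)\le(\xi_i-2\varepsilon)t$ for arbitrarily large $t$, where $0<\varepsilon<\xi_i/2$. The packets numbered between $(\xi_i-2\varepsilon)t$ and $(\xi_i-\varepsilon)t$ arrive by time $(1-\varepsilon/\xi_i+o(1))t$ and leave after time $t$. The average of the first $\lfloor(\xi_i-\varepsilon)t\rfloor$ peaks is then $\Omega(t)$, which proves (10).

*(a)* Each peak is at least an interarrival time, so $A_i\ge1/\xi_i$. For the upper bound, couple the true and dominant systems with the same arrivals, coins and fading. Every service opportunity in the dominant system is also one in the true system. Each packet therefore leaves no later than in a Geo/Geo/1 queue with rates $\xi_i<s_i$, whose average sojourn time is $(1-\xi_i)/(s_i-\xi_i)$.

*(b)* Any two links in $\mathcal D$ have $g_{ji}\ge g_*$. If a channel-blind scheduler activates $j$ of them, the conditional mean number of their deliveries is at most

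$$qj(1-g_*)^{j-1}\le q\sum_{l<j}(1-g_*)^l\le\beta.$$

The strong law for bounded martingale differences gives $\limsup_t\sum_{i\in\mathcal D}U_i(t)/t\le\beta$, and (10) gives the claim.

For a channel-aware scheduler, let $Z_t$ be the size of the largest set of links in $\mathcal D$ that would all succeed in slot $t$ if only they transmitted. The $Z_t$ are i.i.d. and bound the numbers of deliveries. A union bound gives

$$\mathbb P(Z_t\ge j)\le\big(M(1-g_*)^{j-1}\big)^j\le2^{-j}\quad\text{for }j\ge1+\log(2M)/g_*.$$

Thus $\mathbb E Z_t\le C\log(M+2)$, and (10) applies again.

*(c)* Let $b_{i,t}$ indicate that $i$ would transmit and succeed in slot $t$ if exactly the members of $\mathcal C$ allowed by their coins transmitted. While all queues in $\mathcal C$ are nonempty, link $i$ delivers at most $b_{i,t}$ packets in slot $t$.

The vectors of arrivals minus $b_{i,t}$ are i.i.d. in time, with positive mean in each coordinate. Hence there is an integer $m$ such that, with probability at least $1/2$, no coordinate of their partial sums ever reaches $-m$.

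After any history, there is a probability bounded away from zero that, in each of the next $m$ slots, every queue in $\mathcal C$ receives a packet and has fading too weak to overcome the noise. With further probability at least $1/2$, none of these queues ever empties again. By Lévy's zero-one law, almost surely they are all nonempty from some time on. Then $\limsup_tU_i(t)/t\le\mathbb E b_{i,1}<\xi$, and (10) applies. ∎

### B. Proof of Theorem 3

Put $L=4e\lambda G/q$. Since $G\ge\pi r^2g_*$, we have $\theta<1$.

*Lower bounds.* Consider a policy with $\mathbb E^0[h_0]<\infty$. By Cauchy–Schwarz and $\sqrt{1-s_0}\ge1-s_0$,

$$h_0=1+\frac1{\xi_0}+\frac{1-s_0}{s_0-\xi_0}\ge1+\frac{(1+\sqrt{1-s_0})^2}{s_0}\ge\frac4{s_0}-2.$$

Let $I'=\sum_{j\ne0}g_{0j}$. The mass transport principle, used as in [4], gives $\mathbb E^0\sum_{j\ne0}\gamma_jg_{j0}=\mathbb E^0[\gamma_0I']$. Since $-\log(1-x)\ge x$ and $-\log\gamma+\gamma I'\ge1+\log I'$, equation (1) yields

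$$\mathbb E^0\log(1/s_0)\ge\log(e/q)+\mathbb E^0\log I'.$$

Set $L'=(4e/q)\exp(\mathbb E^0\log I')$ and $Y=(h_0+2)/L'$. We have shown that $\mathbb E^0\log Y\ge0$.

As $\mathbb E^0I'=\lambda G$, Jensen's inequality gives $L'\le L$. It also gives $\exp(\mathbb E^0\log I')\ge1/\mathbb E^0[1/I']$. By the Poisson Laplace functional,

$$\lambda\,\mathbb E^0[1/I']=\int_0^\infty\exp\Big(-\lambda\int\big(1-e^{-tg(\|z\|)/\lambda}\big)dz\Big)dt\longrightarrow\frac1G.$$

The limit holds because the integrand decreases in $\lambda$ to $e^{-tG}$ and, for fixed $\lambda$, is at most $e^{-ct^{2/\alpha}}$ for large $t$. Hence $L'\sim L$.

The function $y-1-\log y$ is nonnegative, and it increases for $y\ge1$. Since $A_0\le h_0$,

$$\mathbb E^0Y-1\ge\mathbb E^0[Y-1-\log Y]\ge(1-\log2)\,\mathbb P^0(A_0>2L).$$

With at most $k$ neighbors, (5) applies with $\delta=N_0=1$ and $a=2L$, and gives $\mathbb P^0(A_0>2L)\ge\theta^k/2$. Therefore

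$$J_\infty+2\ge L',\qquad J_k+2\ge L'(1+0.15\,\theta^k).\tag{11}$$

*Upper bound.* Put $m=k/10$ and define $\rho$ by $\pi\lambda\rho^2=m$. Take $\lambda$ so large that $4\rho<r$ and $\lambda G>1$. Let $d_i$ be the smaller of $2\rho$ and the distance from $X_i$ to the $k$-th nearest node of the other links.

Call $i$ *regular* if $d_i=2\rho$ and every open disk of radius $\rho$ containing $X_i$ contains at most $5m/4$ transmitters. Set $w_i=1$ for regular links, and $w_i=\pi\lambda d_i^2/(16k)\le1/40$ for the others. Use

$$\gamma_i=\frac{w_i}{\lambda G},\qquad\xi_i=\frac{q\gamma_i}{2e}.$$

These choices are local to $B(X_i,d_i)$.

In Lemma 3, give regular links the radius $\rho$ and the others the radius $d_j/2$. Regular links contribute at most $5\lambda/4$ to $\sum_jw_j\mathbf 1_{B_j}/|B_j|$, by definition. The others contribute at most $\lambda/4$, by Lemma 3(b). Thus

$$\sum_j\gamma_jg_{j0}\le\tfrac32\,G(\rho)/G\longrightarrow\tfrac32.$$

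Since $\gamma_j\le1/(\lambda G)\to0$, the product $\Pi=\prod_{j\ne0}(1-\gamma_jg_{j0})$ is at least $e^{-1.6}>1/(2e)$ in every configuration once $\lambda$ is large. Consequently,

$$\frac{h_0}L\le\frac F{w_0},\qquad F=\frac12\Big(1+\frac1{2e\Pi-1}\Big),$$

and $F$ is uniformly bounded.

Let $I=\sum_{j\ne0}g_{j0}$. The variable $I/(\lambda G)$ has mean $1$ and variance at most $1/(\lambda G)$. Also $\Pi\ge\exp(-I/(\lambda G-1))$. Hence $(F-1)^+\to0$ in probability and, being bounded, in $L^2$.

Inside $B(X_0,2\rho)$, the other transmitters and receivers are independent Poisson processes. By scaling, the law of $w_0$ does not depend on $\lambda$. Moreover, $1/w_0$ is stochastically at most $\max\{40,32k/\Gamma_k\}$. Since $\mathbb E\Gamma_k^{-2}=1/((k-1)(k-2))$, the moment $\mathbb E^0[w_0^{-2}]$ is bounded uniformly in $k\ge3$. Cauchy–Schwarz now gives

$$\limsup_{\lambda\to\infty}J_k/L\le\mathbb E^0[1/w_0]\le1+C\,\mathbb P^0(0\text{ is not regular})^{1/2}.$$

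A fixed number of disks of radius $1.05\rho$ can be chosen so that every disk of radius $\rho$ containing $X_0$ lies in one of them. By Chernoff's bound, the last probability is at most

$$\mathbb P(\mathrm{Poisson}(8m)\ge10m)+C\,\mathbb P(\mathrm{Poisson}(1.1025m)>1.25m-1)\le Ce^{-ck}.$$

Thus $\limsup_\lambda J_k/L\le1+Ce^{-ck}$. Since $J_\infty\le J_k$ for every $k$, (11) gives $J_\infty\sim L$, and both bounds follow. ∎

### C. Proof of Theorem 4

*(a)* If $M>\beta a$, Lemma 1(a) and (b) force some link in $\mathcal D$ to have $A_i>a$. The expected number of such links is $v\,\mathbb P^0(A_0>a)$.

*(b)* Let $V_i^R$ count the transmitters in $B(X_i,R)$, including $X_i$. If $m$ open disks $B_j$ of radius $R/2$, centered at transmitters, share a point, then each of their centers has $V_j^R\ge m$. Hence $\sum_j\mathbf 1_{B_j}/V_j^R\le1$, and Lemma 3(a) gives

$$\sum_jg_{ji}/V_j^R\le K_R:=\frac{4G(R)}{\pi R^2}.\tag{12}$$

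With $\gamma_i=1/(2K_RV_i^R)$ and $\xi_i=q\gamma_i/4$, we obtain

$$1/s_0\le4K_RV_0^R/q,\qquad A_0\le16K_RV_0^R/q.\tag{13}$$

The tail bound follows because $V_0^R-1$ is Poisson.

Now let $R>r$. Write $\Delta_{ji}=\|X_j-y_i\|^\alpha/(Tr^\alpha)$ and $I_R=\lambda\int_{\|z\|>R}g(\|z\|)dz$. Let $n_j$ count the other receivers in $B(X_j,R)$. The rule of [1] solves

$$\frac1{\gamma_j}=\sum_{i\ne j:\ y_i\in B(X_j,R)}\frac1{1+\Delta_{ji}-\gamma_j}+I_R,$$

except that $\gamma_j=1$ when the right side is at most $1$ at $\gamma_j=1$. In both cases, the left side is at least the right side. This has two consequences.

First, $\gamma_jg_{ji}\le1/2$ for every observed receiver. For unobserved receivers, $\gamma_jg_{ji}\le g(R)<1$.

Second, $\gamma_jn_jg(R)\le1$. Since $n_j\ge V_j^{R-r}-1$ and $\gamma_j\le1$, we get $\gamma_j\le2/(g(R)V_j^{R-r})$.

By (12), the sums $\sum_{j\ne i}\gamma_jg_{ji}$ are uniformly bounded, and their terms are bounded away from $1$. So $s_i\ge c_0\gamma_i$ for a deterministic $c_0>0$. The defining equation also gives $1/\gamma_0\le\max\{2,2n_0+I_R\}$. With $\xi_i=c_0\gamma_i/2$, we obtain $A_0\le C(1+n_0)$, and $n_0$ is Poisson.

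*(c)* Suppose all ages are finite almost surely. Then all rates are positive and $\sum_{i\in\mathcal D}\xi_i\le\beta$ almost surely. We show that the last inequality fails with positive probability.

Let $S=B(0,R)$ with $R\le r$. Let $f(e)$ be the rate of a link with direction $e$ that sees no other receiver. This view has positive probability, so $f>0$ almost everywhere. Choose $\varepsilon>0$ such that $\{f\ge\varepsilon\}$ has positive measure, and take distinct density points $e_1,\dots,e_m$ of this set, with $m>\beta/\varepsilon$.

The links $(X_i,y_i)=(re_i/2,\ 3re_i/2)$ satisfy $\|X_j-y_i\|>r$ for $j\ne i$, and so do small perturbations of them. With positive probability, $\Phi$ contains one such perturbation of each link, with direction in $\{f\ge\varepsilon\}$, and no other transmitter in $B(0,3r)$. These links see no other receiver, so their rates sum to more than $\beta$.

Finally, let $S=B(0,R_k)$ and $O=B(0,r/10)$. Condition on the links whose transmitters are outside $O$. With positive probability, at least $k$ of their receivers lie in $O$. Every transmitter in $O$ then has its $k$ nearest receivers within distance $r/5$. The receivers of transmitters in $O$ are at distance at least $4r/5$ from it.

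So each link $\ell$ with transmitter in $O$ has a rate $f(\ell)$ that does not depend on the other such links, and $f>0$ almost everywhere. The sum of these rates is a nonzero compound Poisson variable. It exceeds $\beta$ with positive probability. ∎

### D. Proof of Theorem 5

By Lemma 1(a) with $\xi=1/(2a)$, for $a\ge1$,

$$\mathbb P^0(1/s_0>a)\le e^{-u}\quad\Longrightarrow\quad\mathcal A(u)\le4a.\tag{14}$$

Part (a) follows from Theorem 4(a), (13) and (14), because the upper $e^{-u}$ quantile of a Poisson variable is $\Theta(u/\log u)$.

*Proof of (9).* Put $u_1=k\log N+\log(2/\delta)$ and $u_2=(3v+1)N\log N$. Since $\mathcal A$ is nondecreasing, we may assume $\mathcal A(u_1)<\infty$. Take $a>\mathcal A(u_1)$.

Some rate $\xi$ gives $\mathbb P^0(A_0>a)\le e^{-u_1}<1$, and this forces $\xi\ge1/a$. By Lemma 1(c), a link with $\gamma_i<1/a$ has infinite age at that rate. Hence $\mathbb P^0(\gamma_0<1/a)\le\delta N^{-k}/2$. Lemma 2 and (4) give $\mathbb Q_N(\gamma\ge1/a)\ge\delta/2$.

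Let $\mathcal C$ be the set of links of $\Phi$ in $\mathcal D$ with $\gamma_i\ge1/a$, and let $E=\{|\mathcal C|\ge\delta Nv/4,\ M\le2Nv\}$. By (3),

$$\frac{\delta Nv}2\le\mathbb E_N|\mathcal C|\le\frac{\delta Nv}4+2Nv\,\mathbb P_N(E)+\mathbb E_N[M;\ M>2Nv].$$

The last term tends to zero. So for large $N$, uniformly in $a$, we have $\mathbb P_N(E)\ge\delta/10$. By (2), $\mathbb P_1(E)\ge(\delta/10)N^{-2Nv}$.

On $E$, every product in Lemma 1(c) is at most

$$(1-g_*/a)^{|\mathcal C|-1}<e^{-cN/a},\qquad c=g_*\delta v/5.$$

Every common rate $\xi\ge e^{-cN/a}$ therefore gives $\mathbb P^0(A_0=\infty)\ge\mathbb P_1(E)/v>e^{-u_2}$. Every smaller rate gives $A_0>e^{cN/a}$ almost surely. Thus $\mathcal A(u_2)\ge e^{cN/a}$. Letting $a\downarrow\mathcal A(u_1)$ proves (9).

*Necessity of (8).* Suppose $\log\mathcal A(u)=O(u/\varphi(u))$. Take logarithms in (9) and use $u_1\ge\log N$ and $u_2\ge N$. For all large $N$,

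$$\log\varphi(N)\le\frac{C\log N}{\varphi(\log N)}+\log\log N+C.\tag{15}$$

If $\varphi$ is bounded, (8) is immediate. Otherwise $\varphi\to\infty$, and (15) gives $\log\varphi(N)=o(\log N)$. In particular, $\varphi(\log N)\le\sqrt{\log N}$ for large $N$. Multiplying (15) by $\varphi(\log N)$ gives (8).

*Sufficiency of (8).* Take $\gamma_j=1/\varphi(W_j)\le1/2$, with $k=1$ in the definition of $W_j$. Treating $W\ge u$ and $W<u$ separately, the two monotonicity assumptions give

$$\frac1{\varphi(W)}\le\frac{1+u/W}{\varphi(u)}\qquad(W,u\ge1).$$

With $I=\sum_{j\ne0}g_{j0}$, inequality (7) implies $\sum_{j\ne0}\gamma_jg_{j0}\le(I+Ku)/\varphi(u)$.

We have $\mathbb E^0e^I=\exp(\lambda\int(e^{g(\|z\|)}-1)dz)<\infty$ and $\mathbb P^0(W_0>t)\le2v/(9t)$ for $t\ge1$. So for large $u$, both $I\le2u$ and $W_0\le e^{2u}$ hold outside an event of probability at most $e^{-u}$. When they hold, the bound $1-x\ge e^{-2x}$ on $[0,1/2]$ gives

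$$\log\frac1{s_0}\le\log\frac1q+\log\varphi(e^{2u})+\frac{2(2+K)u}{\varphi(u)}.$$

By (8), $\log\varphi(e^{2u})=O(u/\varphi(2u))=O(u/\varphi(u))$. Constants are absorbed because $u/\varphi(u)\ge1/\varphi(1)$. Now (14) completes the proof. ∎
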